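# Deterministic and Nonblocking Supervisor Synthesis under Cyber Attacks of Bounded Ambiguity: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A supervisor is deterministic if no attack can change the language of the supervised system. Lin, Wang, Chen, and Yin characterized the specifications that a deterministic and nonblocking supervisor achieves exactly, and left open what can be done for other specifications. We study the resulting synthesis problem for every finite-state sensor attack model of bounded ambiguity, that is, one in which each string of sensed events is confusable with boundedly many others. For each such model, we prove that the existence of a safe, deterministic, and nonblocking supervisor is decidable for all plants under the model if and only if the confusion graph of the model has bounded treewidth. Equivalently, after a bounded-to-one finite-state recoding, the attacker can obscure only a bounded number of final symbols. In this case, the problem is decidable in exponential time and finite-state supervisors suffice. Otherwise, it is undecidable for arbitrary supervisors and for finite-state supervisors. Undecidability occurs even for a model in which each string is confusable with at most one other string.

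**Index Terms**—Cyber-attacks, discrete event systems, deterministic control, nonblocking control, decidability, treewidth.

## I. Introduction

The controller of a cyber-physical system acts on sensor reports that an attacker may have altered. When the system is modeled as a discrete event system (DES), a strong form of protection is to make the closed-loop language independent of the attack. Safety and nonblocking, once verified for this one language, then hold under every attack. We first review the work on when such protection is possible.

In [1], observability is introduced for control under partial observation without attacks. If a specification is not observable, one can still decide whether a safe nonblocking supervisor exists and construct one; see [2].

In [3] and [4], existence conditions are given for nonblocking control with nondeterministic outputs and for deterministic control with communication delays.

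In [5], sensor attacks are described by the ALTER model, in which the report of a transition can be replaced by any string of an attack language. In [6], a sublanguage of a given specification is computed that is achievable as the upper bound of the behavior under attack.

In [7], Lin, Wang, Chen, and Yin require the upper and lower bounds to coincide. They prove that a language is achieved in this way if and only if it is CA-D-controllable and CA-D-observable, and they extend the result to nonblocking control. The case in which these conditions fail is left for future work. The first question in that case is whether any safe, deterministic, and nonblocking supervisor exists.

Related problems are known to be undecidable. They include decentralized supervision [8], the existence of uniform strategies when a rational relation is part of the input [9], and consensus games [10]. A sufficient condition for decidability based on common knowledge is given in [11]. In [12], the decidable architectures of distributed synthesis are characterized exactly.

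This paper gives an exact characterization of this kind for attack models. The model is fixed, and the plant and specification are the input. The model may insert, delete, replace, and delay reports. We assume that it is finite-state and has bounded ambiguity. Unobservable events of the plant, and events that share a sensor, do not count toward the ambiguity.

There are three contributions.

1. Synthesis is decidable if and only if the confusion graph of the model has bounded treewidth.
2. The decidable models are exactly those that amount to a bounded delay after a bounded-to-one finite-state recoding.
3. Every decidable model admits an exponential-time algorithm and finite-state supervisors.

The result resembles the theorems of Muller and Schupp [13], Seese [14], and Kuske and Lohrey [15], which relate treewidth to the decidability of monadic second-order logic. Our use of finitely many cone types follows [13]. Those theorems do not give the undecidability needed here. Their logic can assert that a grid minor exists, whereas determinism only requires equal decisions after confusable strings. We must therefore find grids of a special form and make the supervisor certify them.

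The paper is organized as follows. Section II states the problem. Section III studies the structure of attack models. Section IV gives the synthesis algorithm, and Section V proves undecidability. Section VI derives the dichotomy. Section VII presents examples.

## II. Discrete Event Systems under Cyber-Attacks

A plant is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with generated language $L(G)$ and marked language $L_m(G)$. The controllable, uncontrollable, and attackable controllable events are $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_c^a\subseteq\Sigma_c$. The specification is the sub-automaton $H$ induced by a set $X_H$ of legal states. An overline denotes prefix closure, and $u[p]$ is the prefix of $u$ of length $p$.

**Definition 1.** An *attack model* consists of a finite alphabet $\Lambda$ of sensed events, a nonempty closed regular language $L_0\subseteq\Lambda^*$, and a map $\Phi$ assigning a nonempty set of observations to each $u\in L_0$. The relation $\{(u,v):v\in\Phi(u)\}$ must be rational, that is, recognized by a nondeterministic finite two-tape automaton.

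A *plant under the model* is a plant with a map $\theta:\Sigma\to\Lambda\cup\{\varepsilon\}$, extended to strings, such that $\theta(L(G))\subseteq L_0$. After $w\in L(G)$, the supervisor receives an element of $\Phi(\theta(w))$. Events mapped to $\varepsilon$ are called *silent*.

An ALTER model with nonempty regular attack languages on an automaton $G_0$ is a special case, with $L_0=L(G_0)$ and $\Phi=\Phi^\pi$ in the notation of [7]. A plant under it becomes an ALTER system when composed with $G_0$, each transition inheriting its attack language.

A supervisor $\mathcal S$ maps observations to sets of events containing $\Sigma_{uc}$. Its large language $L_a$ and small language $L_r$ both contain $\varepsilon$ and are defined recursively. For $w\sigma\in L(G)$:

- $w\sigma\in L_a$ if $w\in L_a$ and either $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$ or $\sigma\in\mathcal S(v)$ for some $v\in\Phi(\theta(w))$;
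- $w\sigma\in L_r$ if $w\in L_r$, $\sigma\notin\Sigma_c^a$, and $\sigma\in\mathcal S(v)$ for all $v\in\Phi(\theta(w))$.

**Definition 2.** The problem $\mathrm{SYN}(\Phi)$ takes a plant under the model and a specification $H$. It asks for a supervisor such that
$$L_a=L_r=J\subseteq L(H),\qquad \overline{J\cap L_m(G)}=J .$$
Such a supervisor is called a *solution*. By [7, Theorem 2], the solutions are the safe supervisors that are nonblocking in the sense of [7].

**Definition 3.** Strings $u,u'\in L_0$ are *confusable*, written $u\approx u'$, if $\Phi(u)\cap\Phi(u')\ne\emptyset$. The model has *bounded ambiguity* if, for some $d$, every string is confusable with at most $d$ strings, itself included. The *confusion graph* $\mathcal C$ has vertex set $L_0$. Its edges join $u$ to $ua$ for $a\in\Lambda$, and join confusable strings.

A graph has *bounded treewidth* if one can attach vertex sets of bounded size, called bags, to the nodes of a tree so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.

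**Definition 4.** A model is *delay-like* if there are a constant $b$ and a map $g$ on $L_0$, computed by a deterministic finite automaton that outputs a word on each transition, such that:

1. every word has at most $b$ preimages under $g$;
2. if $u\approx u'$, then $g(u)$ and $g(u')$ become equal after at most $b$ final symbols are deleted from each.

We recall the conditions of [7]. A closed language $J\subseteq L(G)$ is *CA-D-controllable* if $J\Sigma_{uc}\cap L(G)\subseteq J$ and $J\Sigma_c^a\cap L(G)=\emptyset$. It is *CA-D-observable* if, for all $w,w'\in J$ with $\theta(w)\approx\theta(w')$,
$$w\sigma\in J\ \wedge\ w'\sigma\in L(G)\ \Rightarrow\ w'\sigma\in J .$$
The next proposition is the existence condition of [7, Theorem 1]. We check it for the present models.

**Proposition 1.** Let $J\subseteq L(G)$ be nonempty and closed. Some supervisor has $L_a=L_r=J$ if and only if $J$ is CA-D-controllable and CA-D-observable. If $J$ is regular, the supervisor can be taken finite-state.

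*Proof*

(ONLY IF) Let $w\in J$ and $w\sigma\in L(G)$. If $\sigma\in\Sigma_{uc}$, then $w\sigma\in J$. If $\sigma\in\Sigma_c^a$, then $w\sigma\in L_a\setminus L_r$, which is impossible. In the remaining case, every $v\in\Phi(\theta(w))$ satisfies $\sigma\in\mathcal S(v)\Leftrightarrow w\sigma\in J$. Both conditions follow.

(IF) Let $\mathcal S(v)=\Sigma_{uc}\cup\{\sigma:(\exists w)\ w\sigma\in J\wedge v\in\Phi(\theta(w))\}$. After $w\in J$, a feasible event $\sigma$ is enabled for all observations if $w\sigma\in J$, and for none otherwise. Rational relations preserve regularity [16], so $\mathcal S$ is finite-state if $J$ is regular. ∎

## III. Structure of Attack Models

In Sections III–V, we fix a model of bounded ambiguity. Constants may depend on the model.

The relation $\approx$ is rational, because rational relations are closed under inverse and composition [16]. Let $T$ be a trim two-tape automaton for it, with one initial state and $N$ states, in which each transition reads one letter on one tape. We include in $T$ an automaton that copies strings of $L_0$ letter by letter, and we close $T$ under exchange of the tapes. This does not change the relation.

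A *configuration* $(u,u',q)$ records the strings read and the state reached by a run from the initial state. We then say that $u$ and $u'$ are *aligned*. For each state $q$, fix a pair $(s_q,s'_q)$ leading from $q$ to acceptance. Every configuration satisfies
$$us_q\approx u's'_q .$$

Hence a string occurs on a given side of at most $dN$ configurations, and aligned strings are at bounded distance in $\mathcal C$. Moreover, no cycle of $T$ reads only one tape, since pumping it would contradict bounded ambiguity.

Let $\mathcal Y$ be the graph on $L_0$ that joins aligned strings, and let $\operatorname{dist}$ be its distance. It is undirected, has bounded degree, contains $\mathcal C$, and has a loop at each vertex.

Choose one predecessor for every configuration other than the initial one. This gives one *standard run* for each configuration, and initial parts of standard runs are standard.

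A *row* is a sequence $u_0,\dots,u_n$ together with a standard run reading $(u_{i-1},u_i)$ for each $i\geq 1$. For $p\le|u_0|$, put $\varphi_0(p)=p$. Let $\varphi_i(p)$ be the position of the right head in the $i$th run when its left head first reaches position $\varphi_{i-1}(p)$. No head moves $N$ times in succession, so
$$\varphi_i(p)-\varphi_i(p')\ge\lfloor (p-p')/N^i\rfloor\qquad(p'\le p).\tag{1}$$

Stopping the runs at these moments gives a row of prefixes $u_i[\varphi_i(p)]$, called the row *cut at* $p$. Consequently, for every prefix $u'$ of $u$ and every $v\in L_0$,
$$\operatorname{dist}(u',\overline v)\le\operatorname{dist}(u,\overline v).\tag{2}$$

**Definition 5.** An *$(n,m)$-sheet* is a row $u_0,\dots,u_n$ with positions $p_1,\dots,p_m$ such that $\varphi_i(p_1)<\dots<\varphi_i(p_m)$ for all $i$. Its $i$th *column* consists of the prefixes of $u_i$ with lengths in $[\varphi_i(p_1),\varphi_i(p_m)]$. Its *congestion* is the largest number of columns containing one string. The model is *flat* if, for some $c$, it has $(n,m)$-sheets of congestion at most $c$ for all $n,m\ge1$.

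**Definition 6.** A *clock* is a map $h:L_0\to\mathbb N$ with $h(\varepsilon)=0$ such that, for some integer $K\ge 1$,
$$1\le h(ua)-h(u)\le K\ \ (ua\in L_0),\qquad |h(u)-h(u')|\le K\ \ (u,u'\text{ aligned}).$$

Because of insertions and deletions, length need not be a clock. We show that every model that is not flat has one.

**Lemma 1.** Suppose that the model is not flat. For each $k$, there is $\rho(k)$ such that $|v|-|u|\le\rho(k)$ whenever $u$ is a prefix of $v$ and $\operatorname{dist}(u,v)\le k$.

*Proof*

Otherwise, for some $k\ge1$, there are rows $u_0=v,\dots,u_k=u$ in which $u$ is a prefix of $v$ and $|v|-|u|$ is arbitrarily large. Put $\varphi=\varphi_k$. The row can be continued from $u$ by its own cut at $|u|$. Repeating this gives a row of length $nk$ whose map with index $jk+i$, $0\le i<k$, is $\varphi_i\varphi^j$.

Choose $|u|<p_1<\dots<p_m\le|v|$ with all gaps, including $p_1-|u|$, at least $N^{nk}$. By (1), we obtain a sheet. For fixed $i$, the columns with indices $jk+i$ consist of prefixes of $u_i$. They are disjoint, because
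$$\varphi_i\varphi^{j+1}(p_m)\le\varphi_i\varphi^j(|u|)<\varphi_i\varphi^j(p_1).$$
The congestion is therefore at most $k$. Since $n$ and $m$ are arbitrary, the model is flat, a contradiction. ∎

**Lemma 2.** Suppose that the model is not flat. There are $n_0,c_1\ge1$ such that, if $u$ is a prefix of $u^+$ with $|u^+|-|u|\ge c_1$, then
$$\operatorname{dist}(u^+,\overline v)\le2n_0\ \Rightarrow\ \operatorname{dist}(u,\overline v)\le n_0 .$$

*Proof*

Choose $n_0,m_0$ such that no $(n_0,m_0)$-sheet has congestion one, and put $c_0=m_0N^{n_0}$. Suppose that $\operatorname{dist}(u_0,\overline v)=k\ge n_0$ and that $u'$ is obtained by deleting the last $c_0$ letters of $u_0$.

Take a row $u_0,\dots,u_k$ ending in $\overline v$. Its first $n_0$ steps, with $p_l=|u'|+(l-1)N^{n_0}$, form an $(n_0,m_0)$-sheet. Two of its columns, say $i<j$, intersect. Thus $u_i[\varphi_i(p_1)]$ is a prefix of $u_j$. This string is within distance $i$ of $u'$ and, by (2), within distance $k-j$ of $\overline v$. Hence $\operatorname{dist}(u',\overline v)<k$.

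Applying this at most $n_0$ times and using (2) proves the lemma with $c_1=n_0c_0$. ∎

The next proof adapts the stability argument for quasi-geodesics in hyperbolic spaces [17, Ch. III.H].

**Proposition 2.** A model that is not flat has a clock.

*Proof*

*Step 1.* Put $D_j=(j+1)(c_1+n_0)$. Consider a path in $\mathcal Y$ from $x$ to $y$ of length at most $2^j$. We claim that every prefix $u$ of $x$ is within distance $D_j$ of the path or within distance $n_0$ of $\overline y$.

For $j=0$, this follows from (2). For the induction step, split a path of length at most $2^{j+1}$ at a midpoint $z$. Suppose that $u$ is farther than $D_{j+1}$ from the path. Then $x$ has a prefix $u^+$ of length $|u|+c_1$, and $u^+$ is farther than $D_j+n_0$ from the path.

By induction, some $z'\in\overline z$ is within $n_0$ of $u^+$. Since $z'$ is farther than $D_j$ from the path, induction also gives $\operatorname{dist}(z',\overline y)\le n_0$. Lemma 2 now proves the claim.

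*Step 2.* Let $\Pi$ be a shortest path from $\varepsilon$ to $v$. Let $u$ be a prefix of $v$ at the largest distance $D$ from $\Pi$. We show that $D$ is bounded by a constant $D^*$. Assume $D\ge1$.

Let $y$ be a prefix of $u$ at distance $2D$ from $u$, or $y=\varepsilon$ if there is none. Let $x$ be a prefix of $v$ that extends $u$ and is at distance $2D$ from it, or $x=v$ if there is none. Then $\operatorname{dist}(x,y)\le4D$.

Go from $x$ to a nearest point of $\Pi$, follow $\Pi$ to a point nearest to $y$, and go to $y$. This path has length at most $8D$ and stays at distance at least $D$ from $u$. By Step 1, there are two possibilities:

- $D\le D_{\lceil\log_2 8D\rceil}$, which bounds $D$;
- $u$ is within $n_0$ of a prefix of $y$, and Lemma 1 gives $D\le|u|-|y|\le\rho(n_0)$.

*Step 3.* Put $\delta(v)=\operatorname{dist}(\varepsilon,v)$. By Step 2, every prefix $u$ of $v$ satisfies
$$\delta(v)\ge\delta(u)+\operatorname{dist}(u,v)-2D^* .$$
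Let $M=\rho(2D^*)+1$. By Lemma 1, $|v|-|u|=M$ implies $\delta(v)\ge\delta(u)+1$.

Write $v^{(i)}=v[\max(0,|v|-i)]$ and define $h(v)=\sum_{i=0}^{M-1}\delta(v^{(i)})$. Then
$$h(va)-h(v)=\delta(va)-\delta((va)^{(M)})\in[1,M].$$
Also $|h-M\delta|\le M^2/2$. Thus $h$ is a clock with $K=M+M^2$. ∎

Now let $h$ be any clock and put $V_n=\{v:h(v)\ge n\}$. For $v\in V_n$, let $[v]_n$ be its shortest prefix in $V_n$.

**Definition 7.** A *cone of level $n$* is a connected component of the subgraph of $\mathcal Y$ induced by $V_n$. The *frontier* of such a cone $Z$ is $\{[v]_n:v\in Z\}$. The clock is *narrow* if frontiers have bounded size, and *wide* otherwise.

A cone consists of all extensions in $L_0$ of its frontier strings.

**Lemma 3.** A run reading $(v,v')\in V_n\times V_n$ passes through a configuration $([v]_ns,[v']_ns',q)$ in which both strings have clock value less than $n+2K$. In particular, $|s|,|s'|<2K$, and $[v]_n$ and $[v']_n$ are joined by a path of length less than $4K$ on which $n\le h<n+2K$.

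*Proof*

Take the first configuration with both strings in $V_n$. Either it is initial, or one string has just entered $V_n$ and has clock value less than $n+K$. The other value differs by at most $K$. ∎

**Lemma 4.** Suppose that the clock is wide. For all $m,t\ge1$, there are $n$, a map $f:V_n\to\{0,\dots,t\}$, and a simple path $v_0,\dots,v_\ell$ in $\mathcal Y$ such that:

1. $f(v)$ depends only on $[v]_n$, and $f$ differs by at most one on aligned strings;
2. $f(v_0)=0$, $f(v_\ell)=t$, and $n+m\le h(v_i)<n+m+2K$ for all $i$.

*Proof*

Let $A_n$ be the graph that joins $[v]_n$ and $[v']_n$ whenever $v,v'\in V_n$ are aligned. By Lemma 3, its degree is bounded independently of $n$.

Take a sufficiently large frontier $F$. Its level is at least $m$, so write the level as $n+m$. The map $v\mapsto[v]_n$ is at most $(|\Lambda|+1)^m$-to-one on $F$. Hence $F$ contains $v',v''$ whose images have distance at least $t$ in $A_n$.

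Let $f(v)$ be the minimum of $t$ and the distance from $[v']_n$ to $[v]_n$ in $A_n$. Join $v'$ to $v''$ inside their cone, and apply Lemma 3 at level $n+m$ to each edge. This gives a walk from $v'$ to $v''$ with the required clock values, and the walk contains a simple path. ∎

## IV. Supervisor Synthesis

We use two standard facts. An alternating Büchi tree automaton with $k$ states has an equivalent nondeterministic one with $2^{O(k)}$ states [18], [19]. Nonemptiness of a nondeterministic Büchi tree automaton is decidable in polynomial time, and a nonempty one accepts a labeling computed by a finite automaton [20].

**Theorem 1.** If the model has a narrow clock, then it is delay-like and $\mathrm{SYN}(\Phi)$ is decidable in exponential time. Moreover, every solvable instance has a finite-state solution.

*Proof*

*Step 1: cone types.* Let $Z$ be a cone of level $n$ with frontier $v_1,\dots,v_r$ in lexicographic order. Its *type* records:

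- the state reached by each $v_i$ in a deterministic automaton for $L_0$;
- the *offsets* $h(v_i)-n\in[0,K-1]$;
- all $(i,s,j,s',q)$ with $|s|,|s'|<2K$ such that $(v_is,v_js',q)$ is a configuration.

There are finitely many types. If $Z'$ has the same type and frontier $v'_1,\dots,v'_r$, then $v_is\mapsto v'_is$ is a bijection from $Z$ to $Z'$ that preserves configurations in both directions. Indeed, by Lemma 3, a run ending in $Z\times Z$ passes through a recorded configuration, and the remainder of the run can be copied.

The *base* of $Z$ is the set of its strings with clock value $n$. The rest of $Z$ splits into boundedly many cones of level $n+1$, called its *children*.

*Step 2: a regular tree.* Fix a representative cone $Z_\tau$ of each type $\tau$ and number its children. We build a tree $\mathcal T$. Each node $y$ has a type $\tau$, a set $W_y\subseteq L_0$, and an isomorphism of the above form from $Z_\tau$ onto $W_y$.

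The root corresponds to the cone $L_0$. The isomorphism at $y$ carries the base of $Z_\tau$ to a set called the base of $y$, and carries the $k$th child of $Z_\tau$ to $W_{yk}$. The node $yk$ gets the type of that child, and its isomorphism is obtained by composition. Thus the subtree at $y$ depends only on the type of $y$.

The offset of a frontier string decreases by one at each level until the string enters a base. Its one-letter extensions then become frontier strings. Hence the bases partition $L_0$. Let $g(u)$ be the node whose base contains $u$, written as a sequence of child numbers.

The node $g(ua)$ is a descendant of $g(u)$ at distance at most $K$. The connecting word, the new type, and the new frontier index are determined by $a$, the type of $g(u)$, and the frontier index of $u$. So a deterministic finite automaton computes $g$. It is bounded-to-one because bases are contained in frontiers.

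Let $u\approx u'$, and let $y$ be the deepest node with $u,u'\in W_y$. Aligned strings outside the base lie in the same child, so one of them, say $u$, is in the base. In the representative cone, the string corresponding to $u'$ then extends a frontier string by at most $K$ letters. Thus $g(u')$ is a descendant of $g(u)$ at distance at most $K(K+1)$. The model is therefore delay-like. Furthermore, the type of $y$ determines all such confusable pairs.

*Step 3: solutions as labelings.* A solution exists if and only if there are sets $R(u)\subseteq X_H$ and $\gamma(u)\subseteq\Sigma$, for $u\in L_0$, with the following properties.

- (C1) $x_0\in R(\varepsilon)$. If $x\in R(u)$ and $\sigma\in\gamma(u)$ is feasible at $x$, then $u\theta(\sigma)\in L_0$ and $\xi(x,\sigma)\in R(u\theta(\sigma))$.
- (C2) $\Sigma_{uc}\subseteq\gamma(u)$, and no event of $\Sigma_c^a$ is feasible at a state of $R(u)$.
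- (C3) If $u\approx u'$ and $\sigma$ is feasible at a state of $R(u)$ and at a state of $R(u')$, then $\sigma\in\gamma(u)\Leftrightarrow\sigma\in\gamma(u')$.
- (C4) From every $(u,x)$ with $x\in R(u)$, the moves in (C1) can reach a marked state.

To see this, take a solution with language $J$. Let $R(u)$ contain the states reached by strings $w\in J$ with $\theta(w)=u$. Let $\gamma(u)$ contain $\Sigma_{uc}$ and the events that continue such strings in $J$. Since $u\approx u$, Proposition 1 shows that a feasible $\sigma$ continues $w$ in $J$ exactly when $\sigma\in\gamma(\theta(w))$. Conditions (C1)–(C4) follow.

Conversely, under (C1)–(C4), the language obtained by allowing $\gamma(\theta(w))$ after $w$ is safe, nonblocking, CA-D-controllable, and CA-D-observable. Proposition 1 applies.

*Step 4: the algorithm.* Label each node of $\mathcal T$ by $(R(u),\gamma(u))$ for the strings $u$ in its base. Conditions (C1)–(C3) compare a node with descendants at bounded distance. An automaton of exponential size checks them by remembering the last few labels, types, and child numbers.

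An alternating Büchi automaton with $O(|X|)$ states checks (C4). From every pair $(u,x)$, it starts a search that stores a frontier index and a plant state. Silent moves are evaluated within one label, and sensed moves lead down the tree. Each search must terminate at a marked state.

The product is a nondeterministic Büchi tree automaton of exponential size, which gives the time bound. If it is nonempty, it accepts a labeling computed by a finite automaton. Composing that automaton with $g$ shows that $\gamma$ is finite-state. Hence $J$ is regular, and Proposition 1 gives a finite-state solution. ∎

## V. Undecidability of Supervisor Synthesis

We first show that a plant can force its supervisor to exhibit a path of $\mathcal Y$ carrying prescribed data. The construction is in the spirit of proof labeling schemes [21]. The additional difficulty is that the plant cannot see the neighbors of a string in $\mathcal Y$, so their existence must also be certified.

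**Definition 8.** A *test* consists of a finite alphabet $\Omega$, a finite set $W\subseteq\Omega^*$, regular languages $I_0,I_1\subseteq\Omega^*$, numbers $B,K\ge1$, and a relation $\mathcal R$ on $\Omega^*$. The relation is given by a finite automaton that reads two words synchronously, with the shorter one padded.

An *annotated string* is a string of $L_0$ with a word of $W$ attached to each letter. Its *content* is the concatenation of these words.

A *chain* is a sequence $z_0,z_1,\dots$ of at least two annotated strings such that:

- the first content is in $I_0$ and consecutive contents are related by $\mathcal R$;
- each string of $L_0$ underlies at most $B$ terms;
- the sequence is infinite or its last content is in $I_1$.

A finite chain is *sparse* if, in addition:

- its terms are distinct;
- the underlying strings form a row, and along each run of this row the contents read on the two tapes differ in length by at most $K$;
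- each string of $L_0$ underlies at most $B$ distinct prefixes of terms.

**Proposition 3.** From a test, one can compute an instance of $\mathrm{SYN}(\Phi)$ with $\Sigma_c^a=\emptyset$ such that:

1. if the instance has a solution, then a chain exists;
2. if a sparse chain exists, then the instance has a finite-state solution.

*Proof*

Let $P$ be the two-tape automaton on annotated letters that follows $T$ and passes the two contents, through a buffer of $K$ symbols, to a deterministic automaton for $\mathcal R$. Its state determines whether the contents read so far are related by $\mathcal R$. Call such states *good*.

*Step 1: certificates.* A certificate labels a nonempty closed subset of $L_0$. The label of $u$ stores the state reached by $u$ in a deterministic automaton for $L_0$, and the following data.

- The *active* letters $a$, for which $ua\in L_0$ is also labeled, with a color in $\{1,\dots,d\}$ for each. One active letter may be designated as the *guide*.
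- At most $B$ *items*. The root has one item. Every other item specifies an item of the parent string and a word of $W$, and so spells an annotated string. It also stores the states reached by its content in automata for $I_0$ and $I_1$.
- A list of *left records* and a list of *right records*, each record being attached to an item.

A record has a name, a state of $P$, a partial map from the transitions leaving that state to names, and a bit saying whether it is *selected*. It may also have a predecessor, which is a pair consisting of a transition and a name. Names within one list are distinct. They come from a finite set fixed in Step 4.

Rules (R1)–(R3) apply to each side separately.

- (R1) The root holds a record with a fixed name $\nu_0$, the initial state of $P$, and no predecessor. All other records have predecessors.
- (R2) Suppose that a record named $\nu$, attached to item $i$ of $u$, maps $tr$ to $\nu'$. Then there is a record named $\nu'$ with predecessor $(tr,\nu)$ whose state is the target of $tr$. If $tr$ reads the other tape, this record is attached to $i$. If $tr$ reads $(a,\omega)$ on this side's tape, then $a$ is active and the record is attached to an item of $ua$ with parent $i$ and word $\omega$.
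- (R3) Every record with a predecessor arises as in (R2).
- (R4) Selected records have good states. An item has at most one selected record on each side. An item with a selected right record has a selected left record or has content in $I_1$.

A *start item* has content in $I_0$, a selected left record, and no selected right record.

All these rules concern one label or the labels of a parent and child. Tracing predecessors terminates, because $T$ has no cycle that reads only one tape. Thus each record spells a run of $P$ whose tape on that side is the annotated string of its item. If $q$ is its $T$-state, then $us_q\in L_0$ for a left record at $u$, and $us'_q\in L_0$ for a right record.

*Step 2: the plant.* The letters of $\Lambda$ are uncontrollable events with $\theta(a)=a$. All other events are silent. From the unmarked initial state, two uncontrollable events lead to a *main part* and a *guide part*. Both parts alternate between question states and answer states.

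A question state is unmarked. It stores the previous label, the last letter, and the color $\kappa$ assigned to that letter. The root has color $1$. For each label $\lambda$ permitted by the rules, a controllable event $e_{\kappa,\lambda}$ leads to an answer state storing $\lambda$. The two parts use the same events.

In the guide part, only the guide letter is feasible at an answer state, and it leads to the next question state. The answer state is marked exactly when its label has a start item.

In the main part, answer states are marked, and every active letter leads to the next question state. In addition, for each record $r$ in either list, an uncontrollable event starts a *probe*. If $q$ is the $T$-state of $r$, the probe executes $s_q$ for a left record and $s'_q$ for a right record, through unmarked states. At its end, a controllable event $e_r$ leads to a marked terminal state. For each $r'\ne r$ with the same name as $r$, the event $e_{r'}$ leads to the only illegal state.

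If a trim plant is desired, mark the illegal state and let one more controllable event lead to it from every state. Solutions never allow this event.

*Step 3: a solution gives a chain.* Let $J$ be the language of a solution. By nonblocking, some string of $J$ reaches a marked state of the guide part. It gives labels along a path that ends in a label with a start item. The corresponding string of the main part is also in $J$, by induction on its length, CA-D-controllability, and CA-D-observability.

Extend these labels to all active strings by choosing one allowed answer at each question state. Nonblocking guarantees that one exists. We obtain a certificate with a start item.

All probes from the chosen answer states occur in $J$. At the end of a probe for $r$, nonblocking forces $e_r$ to be allowed, and safety forbids the other events $e_{r'}$. CA-D-observability therefore implies:

> (∗) If $(u,u',q)$ is a configuration, then a left record at $u$ and a right record at $u'$ with the same name and with $T$-state $q$ are equal.

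On each side, distinct records spell distinct runs, because (R2) determines the record from the run. By (∗), the two records of the empty run are equal. If a run has equal records on both sides, they list the same extensions with the same names. By (R2) and (∗), these extensions again have equal records. By induction, left and right records are in bijection through the runs they spell, and corresponding records are equal.

For each selected run, draw an arrow from the item of its left record to the item of its right record. By (R4), the contents of these items are related by $\mathcal R$, and every item has at most one incoming and one outgoing arrow. The start item has no incoming arrow, so the path from it never repeats an item. This path is infinite or ends at a content in $I_1$. Its items spell a chain.

*Step 4: a sparse chain gives a solution.* Use the prefixes of the terms as items, and label only their underlying strings. Use the initial parts of the runs of the row, regarded as runs of $P$, as records on both sides. Select the complete runs, and let the guide letters spell the string underlying $z_0$.

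The underlying runs are standard. Each of these runs of $P$ is thus determined by a configuration and two items, so a list needs at most $dNB^2$ records.

Color confusable distinct strings differently, which is possible with $d$ colors. Let $l$ bound the lengths of all $s_q,s'_q$. Give two distinct runs different names whenever a string at which one ends is within distance $2l+1$, in $\mathcal C$, of a string at which the other ends. The number of runs in conflict with a given run is bounded in terms of $B$ and the model. A fixed, computable set of names therefore suffices.

Let $J$ allow all uncontrollable events, only the chosen label at each question state, and only $e_r$ at the end of a probe for $r$. Then $J$ is finite, safe, nonblocking, and CA-D-controllable.

Two question states reached by confusable strings and having the same color belong to the same string, so they receive the same answer. Two probes that end in confusable strings and have the same name belong to the same run, so they also receive the same answer. Hence $J$ is CA-D-observable, and Proposition 1 gives a finite-state solution. ∎

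**Theorem 2.** If the model is flat or has a wide clock, then $\mathrm{SYN}(\Phi)$ is undecidable. So is the existence of a finite-state solution. Both statements hold with $\Sigma_c^a=\emptyset$.

*Proof*

Let $\mathcal M$ be a deterministic Turing machine, started on a blank one-way tape, that never repeats an instantaneous description. Halting is undecidable for such machines.

Write a description on $m$ cells as a word of length $m$, with the state stored in the scanned cell. Write $\alpha\vdash\beta$ for one step within these cells. This relation is recognized synchronously. Halting descriptions have no successor. We may assume that the initial description is not halting. If $\mathcal M$ halts, let $\alpha_0\vdash\dots\vdash\alpha_t$ be its computation on $m$ cells, for a sufficiently large $m$.

In each case below, we construct a test such that a chain implies halting and halting implies a sparse chain. Proposition 3 then proves the theorem.

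*Case 1: the model is flat, with congestion $c$.* Let $W=\Omega\cup\{\varepsilon\}$, $B=c+1$, $K=1$, and $\mathcal R={\vdash}$. Let $I_0$ and $I_1$ be the initial and halting descriptions.

The contents of a chain form a computation on a fixed number of cells. It cannot be infinite, so $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Take a $(t,m+1)$-sheet of congestion at most $c$ and discard its lowest position. Call the others $p_1,\dots,p_m$, and cut the row at $p_m$. Attach the $j$th symbol of $\alpha_i$ to the letter of $u_i$ at position $\varphi_i(p_j)$, and attach $\varepsilon$ elsewhere.

The annotated strings are distinct. For every $j$, each run passes through a moment when both tapes have supplied exactly $j$ symbols, so the lengths of the contents differ by at most one. A prefix with nonempty content lies in its own column. Hence each string underlies at most $c+1$ annotated prefixes, and the chain is sparse.

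*Case 2: the model has a wide clock with constant $K$.* Add symbols $\square$ and $\#$ to $\Omega$. Let $B=1$, and let $W$ consist of the nonempty words of length at most $K$. Let $\mathcal R$ relate
$$\square^n\alpha\#\square^j\quad\text{and}\quad\square^n\beta\#\square^{j'}\qquad(n\ge0,\ \ j,j'<2K)$$
when $\alpha=\beta$, $\alpha\vdash\beta$, or $\beta\vdash\alpha$. Let $I_0$ and $I_1$ consist of the words of this form with an initial and a halting description, respectively.

Along a chain, the position of $\#$ is constant. Every letter supplies at least one symbol, so the underlying strings have bounded length. The chain is therefore finite. Since $\mathcal M$ is deterministic and halting descriptions have no successor, the property of leading to a halting description is preserved by forward and backward steps, as in Post's argument [22]. Hence $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Apply Lemma 4 with $m+1$ and $t$. Annotate each $v\in V_n$ so that its content is the prefix of length $h(v)$ of
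$$\square^n\alpha_{f(v)}\#\square\square\cdots .$$
For $v\notin V_n$, use the content $\square^{h(v)}$. These choices agree on prefixes, because $f(v)$ depends only on $[v]_n$. Each string thus has a single annotation.

Along any run, the lengths of the contents are clock values of aligned strings, so they differ by at most $K$. The path of Lemma 4, annotated in this way, is a sparse chain. ∎

## VI. Condition for Decidability

It remains to express the two alternatives in terms of the confusion graph.

**Proposition 4.** A delay-like model has a confusion graph of bounded treewidth. A model of bounded ambiguity that is flat or has a wide clock has a confusion graph of unbounded treewidth.

*Proof*

For a delay-like model, $g$ maps the ends of each edge of $\mathcal C$ to words at distance at most some constant $k$ in the tree of output words. Attach to a word $y$ the bag of all $u$ such that $g(u)$ is within distance $k$ of $y$. This is a tree decomposition with bags of bounded size.

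For the second statement, a decomposition of $\mathcal C$ with bounded bags gives one of $\mathcal Y$: replace each bag by its neighborhood of a fixed radius. It is therefore enough to treat $\mathcal Y$.

We use the bramble argument of [23]. Suppose that there are $m$ connected "horizontal" sets and $m$ connected "vertical" sets. Suppose also that each horizontal set meets each vertical set, and that each vertex lies in at most $c$ sets of either kind. The unions of one horizontal and one vertical set are connected and pairwise intersect. By the Helly property of subtrees, some bag meets all these unions. It meets all horizontal sets or all vertical sets, so its size is at least $m/c$.

If the model is flat, take an $(m,m)$-sheet of congestion at most $c$. Use $m$ of its columns as vertical sets, and its cuts at $p_1,\dots,p_m$ as horizontal sets.

If the clock is wide, apply Lemma 4 with $2Km$ in place of $m$ and with $t=m$. For each value in $\{1,\dots,m\}$, choose a $v_i$ on which $f$ takes that value. Its prefixes in $V_n$ form a vertical set, and these sets are disjoint. For $0\le j<m$, Lemma 3 connects all the strings $[v_i]_{n+2Kj}$ by strings with clock values in $[n+2Kj,\,n+2K(j+1))$. This gives $m$ disjoint horizontal sets, each meeting every vertical set.

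In both cases, $m$ is arbitrary. ∎

**Theorem 3.** (Condition for Decidable Synthesis) For every attack model of bounded ambiguity, the following statements are equivalent.

1. $\mathrm{SYN}(\Phi)$ is decidable.
2. The existence of a finite-state solution of $\mathrm{SYN}(\Phi)$ is decidable.
3. The confusion graph has bounded treewidth.
4. The model is delay-like.

If they hold, then $\mathrm{SYN}(\Phi)$ is decidable in exponential time and every solvable instance has a finite-state solution.

*Proof*

By Proposition 2, the model is flat or has a clock. If it has a narrow clock, then Theorem 1 and Proposition 4 give all four statements and the final assertion. Otherwise, it is flat or has a wide clock. Then Theorem 2 refutes 1) and 2), and Proposition 4 refutes 3) and 4). ∎

For replacement attacks, the condition takes a simpler form.

**Corollary 1.** Consider an ALTER model of bounded ambiguity in which every sensed transition is reported by exactly one symbol. Then $\mathrm{SYN}(\Phi)$ is decidable if and only if the classes of the transitive closure of $\approx$ have bounded size.

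*Proof*

Confusable strings have equal length, and their prefixes of equal length are confusable. We can choose $T$ to read its tapes alternately. Length is then a clock, and the frontiers are exactly the stated classes. Theorems 1 and 2 apply. ∎

Note that bounded ambiguity cannot simply be omitted from Theorem 3. If $L_0=\{a,b\}^*$ and both events are always reported as $a$, then $\mathcal C$ contains arbitrarily large cliques. Synthesis is nevertheless decidable, because this identification can be absorbed into $\theta$.

Undecidability does transfer to models of unbounded ambiguity. It is enough that the restriction of the model to some closed regular sublanguage of $L_0$ has bounded ambiguity and unbounded treewidth.

## VII. Illustrative Examples

Each example fixes the sensed behavior of a robot and the attacks on it. A plant may add internal states and silent events.

*Case 1: delays.* Let $\Phi(u)$ consist of the prefixes of $u$ that omit at most $k$ final events. The ambiguity is bounded, and the identity map shows that the model is delay-like. Synthesis is decidable in exponential time.

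*Case 2: an uncertain entrance.* The robot enters by one of three doors $x,y,z$ and then makes moves in $\{a,b\}^*$. The event $y$ may be reported as $x$ or $z$. Thus $xw\approx yw\approx zw$ but $xw\not\approx zw$. Confusability is not transitive, and the confusion can last forever. Still, the map that erases the first event shows that the model is delay-like, so synthesis is decidable.

*Case 3: one replacement.* The robot makes moves $a$ in one room, passes a door by the event $e$, and makes moves $b$ in another room. Thus $L_0=\overline{a^*eb^*}$. Only $e$ is attackable, with attack language $\{e,a,b\}$.

Each run is attacked at most once, and each string is confusable with at most two others. However,
$$a^{n+1}\approx a^ne\approx a^{n-1}eb\approx\dots\approx eb^n .$$
By Corollary 1, synthesis is undecidable.

*Case 4: confusion in pairs.* Let $L_0=\overline{\{x,y\}a^*\{z,z'\}}$. The attack languages use three further symbols $s,p,q$ and depend on the first event, as shown in Table I.

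**Table I. Attack languages for Case 4**

| Branch | First event | $a$ | $z$ | $z'$ |
|---|---|---|---|---|
| $x$ | $\{sp,sq\}$ | $\{pp,qq\}$ | $\{pz\}$ | $\{qz'\}$ |
| $y$ | $\{s\}$ | $\{pp,qqqq\}$ | $\{ppz\}$ | $\{qqz'\}$ |

Within one branch, the observation determines the string. Before the final event, the branches differ in the parity of the number of symbols $p,q$. Both branches emit these symbols in equal pairs, but the pairs are offset by one position. A common observation therefore uses only $p$ or only $q$. The only confusions between distinct strings are
$$xa^nz\approx ya^nz,\qquad xa^{2n}z'\approx ya^nz' .$$

Thus $\approx$ is an equivalence relation with classes of size at most two. On the other hand, $xa^n$ and $xa^{2n}$ are joined by a path of length six in $\mathcal C$. A map $g$ as in Definition 4 would keep their images at bounded distance. This is impossible, because $g$ preserves the prefix order and is bounded-to-one. By Theorem 3, synthesis is undecidable.

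Cases 2 and 4 show that transitivity of confusability is neither necessary nor sufficient for decidability under a transition-based attack model.

## VIII. Conclusions

We have determined when deterministic and nonblocking supervisors can be synthesized under a fixed finite-state attack model of bounded ambiguity. (1) Synthesis is decidable exactly when the confusion graph has bounded treewidth, or equivalently when the model is delay-like. (2) In that case, existence is decidable in exponential time and finite-state supervisors suffice. (3) In every other case, no algorithm can decide whether a safe, nonblocking, CA-D-controllable, and CA-D-observable behavior exists, even without actuator attacks.

The algorithm uses a finite table of cone types that depends on the model, and we have not given a procedure that classifies a given model. That question and the classification of models of unbounded ambiguity are not settled here.
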